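\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[itemize]{leftmargin=*}
\setlist[enumerate]{leftmargin=*}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\tr}{tr}

\title{Excluding Collusion Patterns in Peer Review \\ via a Local Lemma for Randomized Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized reviewer assignment controls the probability of each reviewer-paper pair. Collusion involves several pairs at once: two reviewers who handle each other's papers, a longer ring, or two associates on one panel. We ask when given assignment probabilities can be implemented exactly, within the load constraints, by a lottery that \emph{never} produces such a pattern. We prove that this is possible whenever the patterns have bounded size and satisfy a sparsity condition like that of the Lov\'asz local lemma, scaled by the effective resistance of the assignment network. The resistance is at most an absolute constant if all probabilities are at most $q\le 1/2$ and each reviewer's expected load is at least $q$ below capacity. The result follows from a local lemma for the vertices of an arbitrary polytope. The proof also extends the Erd\H{o}s--Spencer theorem on Latin transversals to sparse graphs. For an absolute constant $\eps>0$, if each edge of a simple bipartite graph of maximum degree $\Delta$ conflicts with at most $\eps\Delta$ others, then the graph decomposes into $\Delta+1$ conflict-free matchings. This number is best possible in general, and $\Delta$ matchings suffice if the graph is vertex-transitive. These are existence theorems: our constants are very small, and we do not give an efficient sampler.
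\end{abstract}

\section{Introduction}

Conferences can defend against manipulated bids by drawing the reviewer assignment at random. In the framework of Jecmen, Zhang, Liu, Shah, Conitzer and Fang~\cite{jecmen}, the program chairs cap the probability of each reviewer-paper pair, a linear program finds the best probabilities under these caps, and the Birkhoff--von Neumann theorem turns them into a lottery over assignments. That theorem gives no control over which pairs occur together. Two of the problems left open in~\cite{jecmen} arise from this.

\paragraph{(1) Connected co-reviewers.} The chairs may want to keep associated reviewers off the same paper. This can be done when the associations form a partition, whereas arbitrary constraints on pairs of co-reviewers make the problem NP-hard~\cite{jecmen}. Jecmen et al.\ ask what can be done for a network of reviewers.

\paragraph{(2) Collusion after the assignment.} Two reviewers who receive each other's papers can trade favors without having manipulated anything, and so can the members of a longer ring. Even when each particular ring is unlikely, a large conference can expect to contain many of them.

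\medskip
Both problems ask for a lottery with prescribed marginals under which certain sets of pairs have probability zero. For independent choices, the tool for avoiding many unlikely events at once is the Lov\'asz local lemma. Here the load constraints tie the choices together, and changing one pair may force changes along a long alternating cycle. Our contributions are the following.
\begin{itemize}
\item {\bf Exact implementation.} Any family of bounded-size patterns that is sparse enough, relative to an effective resistance, can be excluded without changing any assignment probability (Theorem~\ref{thm:assign}). No spare reviewer capacity is required, and the condition does not depend on the size of the conference. We prove this for arbitrary systems of linear constraints (Theorem~\ref{thm:poly}).
\item {\bf Peer review.} If all probabilities are at most $q\le1/2$, then spare capacity $q$ per reviewer bounds the resistance. If also $q$ is small enough in terms of the loads and of the number of associates, authors and submissions involved, then connected co-reviewers and all rings up to a fixed length can be excluded together at no cost in similarity (Section~\ref{sec:spare}).
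\item {\bf Decompositions.} Under the corresponding sparsity condition, a regular bipartite graph decomposes into perfect matchings that avoid all patterns. For simple bipartite graphs, one additional matching removes the dependence on resistance (Section~\ref{sec:decomp}).
\end{itemize}
Section~\ref{sec:limits} shows that the resistance cannot be dropped from Theorem~\ref{thm:assign}, even when every cut of the network is large.

\section{Related Literature}

Budish, Che, Kojima and Milgrom~\cite{budish} show that a lottery with given marginals can respect quotas on two laminar families of sets. The patterns we consider have no such structure. Later work on reviewer assignment makes the marginals more random~\cite{xu}, or steers the sampler to make violations of diversity constraints less likely~\cite{cui}. Boehmer, Bredereck and Nichterlein~\cite{boehmer} study deterministic assignments without short rings, and prove hardness results as well as sufficient conditions for existence. Dependent rounding gives negative correlation at a single vertex~\cite{gandhi}, and concentration for general linear functions when there is slack~\cite{cvz,bansal}. Such bounds make a given pattern unlikely, but do not exclude an unbounded number of patterns.

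Erd\H{o}s and Spencer~\cite{es} extended the local lemma~\cite{el} to perfect matchings of $K_{n,n}$. They showed that an edge-coloring using each color at most $\eps n$ times has a rainbow perfect matching. Alon, Spencer and Tetali~\cite{ast} obtained a decomposition into rainbow perfect matchings when $n$ is a power of two. The existence result extends to dense bipartite graphs above the Dirac threshold~\cite{cp}, and there are analogues for Hamilton cycles in random and pseudorandom graphs~\cite{kls,ahp}. For general sparse hosts, the conflict-free matching theorems of Delcourt and Postle~\cite{dp} and of Glock, Joos, Kim, K\"uhn and Lichev~\cite{gjkkl} give almost perfect matchings, and~\cite{dp} gives colorings with $(1+o(1))\Delta$ colors. Those theorems apply to hypergraphs and allow somewhat denser families of large patterns. For bipartite graphs we obtain exact constraints, exact marginals and $\Delta+1$ colors.

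Our proof uses recent progress in discrepancy theory. Guo, Fang and Lu~\cite{gfl} proved the Koml\'os conjecture using densities that change little under translation, and Karingula and Lovett~\cite{kl} simplified the argument. Akbas and Sra~\cite{as} combined this principle with determinantal weights and matrix-weighted Poincar\'e inequalities. This gives matrix discrepancy bounds, including the Kadison--Singer theorem of Marcus, Spielman and Srivastava~\cite{mss} up to constants. They point out that their rounding results do not cover overlapping exact constraints, such as those of a perfect matching. Lemma~\ref{lem:sign} below belongs to this line of work, and we claim no novelty for it or for its proof. Repeated halving with summable errors appears in~\cite{alon,ast,ho}, and the subdivision of vectors according to Lewis weights in~\cite{talagrand,cohenpeng}. What we add is a halving procedure that preserves all linear constraints and marginals exactly while it removes the patterns.

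\section{Background and Problem Statements}\label{sec:problem}

Let $\mathcal R$ be the reviewers and $\mathcal P$ the papers, and let $k,\ell\ge1$ be integers. A \emph{fractional assignment} is a matrix $F\in[0,1]^{\mathcal R\times\mathcal P}$ with row sums at most $k$ and column sums equal to $\ell$. An \emph{assignment} $M$ is an integral fractional assignment, which we identify with its set of pairs. The assignments are the vertices of the polytope of fractional assignments. A lottery over assignments \emph{implements} $F$ if $\E M=F$. The \emph{spare capacity} of reviewer $r$ is $s_r=k-\sum_pF_{rp}$.

Given similarities $S$ and caps $Q$, the Pairwise-Constrained Problem of~\cite{jecmen} asks for a lottery of maximum expected total similarity with $\E M\le Q$. Its value is that of the linear program $\max\{\sum S_{rp}F_{rp}:F\le Q\}$ over fractional assignments.

A \emph{$z$-family} on a finite set is a family $\B$ of subsets, called \emph{patterns}, each with at least $2$ and at most $z$ elements. A set \emph{avoids} $\B$ if it contains no pattern.

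\begin{defn}[Pattern-Constrained Problem]
Given $S$, $Q$ and a $z$-family $\B$ on $\mathcal R\times\mathcal P$, maximize the expected total similarity over lotteries with $\E M\le Q$ in which every outcome avoids $\B$.
\end{defn}

This includes the Triplet-Constrained Problem of~\cite{jecmen} with joint-probability caps in $\{0,1\}$, which is the case proved NP-hard there. We measure the sparsity of a family with respect to nonnegative weights $w$ by its \emph{density}
\[
\dens(\B,w)=\max_{i:\,w_i>0}\ \sum_{B\in\B:\,i\in B}\ \prod_{j\in B\setminus\{i\}}w_j .
\]
If $w$ is a number, all weights equal that number. With $w=F$, this is the largest expected number of patterns through a chosen pair when the other pairs are drawn independently. The density of a union of families is at most the sum of their densities.

Suppose that all entries of $F$ are at most $q$, every paper has at most $g$ authors, and every author has at most $g$ papers. The following families then have density proportional to $q$ or less.
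\begin{itemize}
\item {\bf Connected co-reviewers.} Forbid $\{(r,p),(r',p)\}$ when $r$ and $r'$ are adjacent in a network of maximum degree $\Delta$, which may depend on $p$. The density is at most $\Delta q$.
\item {\bf Repeated exposure to one reviewer.} Forbid $\{(r,p),(r,p')\}$ when $p$ and $p'$ share an author. The density is at most $g^2q$.
\item {\bf Rings.} For $2\le j\le z$, forbid distinct pairs $(r_1,p_1),\dots,(r_j,p_j)$ in which $r_{i+1}$ is an author of $p_i$, cyclically. Given $(r_1,p_1)$, each later reviewer can be chosen in at most $g$ ways. The choices for each of $p_2,\dots,p_{j-1}$ have total weight at most $k$, and those for $p_j$ have total weight at most $gq$. So the density is at most $q\sum_{j=2}^zg^jk^{j-2}$.
\end{itemize}

In a network with conductances $c$, the \emph{energy} of a function $\phi$ on the vertices is $\sum_{uv}c_{uv}(\phi(u)-\phi(v))^2$, summed over edges. The \emph{effective resistance} between $u$ and $v$ is the least $R$ such that $(\phi(u)-\phi(v))^2$ is at most $R$ times the energy, for all $\phi$. It satisfies the triangle inequality~\cite{lp}. The resistance of an edge means the effective resistance between its ends.

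\begin{defn}[Resistance of a fractional assignment]
Join reviewer $r$ to paper $p$ with conductance $F_{rp}(1-F_{rp})$. Optionally, join every reviewer $r$ to a ground vertex with conductance $s_r$. Omit edges of conductance zero. Then $\rho(F)$ is the largest resistance of an edge (zero if there is none), under whichever of the two options makes it smaller.
\end{defn}

\section{Randomized Assignment with Forbidden Patterns}\label{sec:main}

Our main result for assignments is the following. Throughout, $\eps_z>0$ denotes a sufficiently small constant that depends only on $z\ge2$.

\begin{thm}\label{thm:assign}
Let $F$ be a fractional assignment and let $\B$ be a $z$-family with $\dens(\B,(1+\rho(F))F)\le\eps_z$. Then $F$ is implemented by a lottery in which every assignment avoids $\B$.
\end{thm}

If an optimal solution of the linear program satisfies this condition, the Pattern-Constrained Problem therefore has the same value as the Pairwise-Constrained Problem.

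We first reduce Theorem~\ref{thm:assign} to a statement about general polytopes. To prove that statement, we cut each variable into small pieces and repeatedly discard about half of the pieces while doubling the rest. In each round a small set of pieces is held back to repair the linear constraints. The two halves are equally good, so a fair coin can choose between them, and this preserves the marginals.

\subsection{A Local Lemma for Polytopes}

Let $\{x\ge0:Ax=b\}$ be a bounded polyhedron, let $a_i$ be the columns of $A$, and fix a point $x$ in it. Nonnegative weights $w$ with the same support as $x$ are \emph{admissible} if, for every $i$ in the support and every vector $\pi$,
\begin{equation}\label{eq:adm}
\frac{x_i^2}{w_i^2}\,(a_i\cdot\pi)^2\ \le\ \sum_{j:\,x_j>0}\frac{x_j^2}{w_j}\,(a_j\cdot\pi)^2 .
\end{equation}
For example, the $\ell_1$ Lewis weights of the vectors $x_ia_i$ are admissible by their definition, and their sum is at most the rank of $A$~\cite{cohenpeng}.

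\begin{thm}\label{thm:poly}
If $w$ is admissible for $x$ and $\B$ is a $z$-family with $\dens(\B,w)\le\eps_z$, then $x$ is a convex combination of vertices whose supports avoid $\B$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:assign} from Theorem~\ref{thm:poly}]
Describe the fractional assignments by nonnegative variables $F_e,\bar F_e,s_r$ and the equations
\[
\textstyle\sum_pF_{rp}+s_r=k,\qquad -\sum_rF_{rp}=-\ell,\qquad F_e+\bar F_e=1 .
\]
Let $\pi$ have entries $\phi(r)$, $\phi(p)$ and $\psi_e$ on these equations. For $e=(r,p)$ put $\nabla_e=\phi(r)-\phi(p)$ and $\alpha_e=\psi_e+F_e\nabla_e$. The inner products of $\pi$ with the columns of $F_e$, $\bar F_e$ and $s_r$ are
\[
\nabla_e+\psi_e=\alpha_e+(1-F_e)\nabla_e,\qquad \psi_e=\alpha_e-F_e\nabla_e,\qquad \phi(r).
\]
Write $\rho=\rho(F)$ and give each variable weight $1+\rho$ times its value. The exception is that if $\rho$ is computed without the ground, each positive $s_r$ gets weight $1$. Condition~\eqref{eq:adm} is trivial for a variable of weight $1$.

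Let $\mathcal E$ be the energy of $\phi$, with $\phi=0$ at the ground. Since
$F_e(\nabla_e+\psi_e)^2+(1-F_e)\psi_e^2=F_e(1-F_e)\nabla_e^2+\alpha_e^2$,
it suffices for~\eqref{eq:adm} that each remaining positive variable satisfy
\[
\textstyle(a_i\cdot\pi)^2\le(1+\rho)\big(\mathcal E+\sum_e\alpha_e^2\big).
\]
For $s_r$ we have $\phi(r)^2\le\rho\mathcal E$. For a positive $F_e$ or $\bar F_e$, either the coefficient of $\nabla_e$ above vanishes or $e$ is an edge of the network. Hence $|a_i\cdot\pi|\le|\alpha_e|+\sqrt{\rho\mathcal E}$, and the Cauchy--Schwarz inequality gives the bound. The weights are thus admissible, and Theorem~\ref{thm:poly} applies to $\B$ as a family on the variables $F_e$.
\end{proof}

\subsection{Halving with Exact Constraints}

We use the following simultaneous form of the Kadison--Singer and Koml\'os bounds. Appendix~\ref{app:sign} gives a proof, following~\cite{gfl,kl,as}.

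\begin{lemma}\label{lem:sign}
Let $0<\eta\le1$. Let $v_1,v_1',\dots,v_m,v_m'$ have squared norms at most $\eta$ and satisfy $\sum_i(v_iv_i^\top+v_i'v_i'^\top)\preceq I$. Let each $X_i$ be one of the two matrices $v_iv_i^\top\pm v_i'v_i'^\top$, and let $c_1,\dots,c_m$ be vectors, in any dimension, with $\|c_i\|_2\le1$. Then some $t\in\{-1,1\}^m$ satisfies
\[
\Big\|\sum_it_iX_i\Big\|\le200\sqrt\eta\qquad\text{and}\qquad\Big\|\sum_it_ic_i\Big\|_\infty\le200 .
\]
\end{lemma}

By rescaling and concatenating, we can control two families of vectors at once. Each signed sum then has $\ell_\infty$ norm at most $300$ times the largest Euclidean norm in its family.

A \emph{frame} is a finite family of vectors $(v_i)_{i\in H}$. For $U\subseteq H$ write $L_U=\sum_{i\in U}v_iv_i^\top$. The frame has \emph{leverage at most $\eta$} if $v_iv_i^\top\preceq\eta L_H$ for all $i$. Fix $\eta_*=10^{-32}$.

\begin{defn}[Split]
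Let $0<\eta\le\eta_*$ and $\delta=\eta^{1/4}$. An \emph{$\eta$-split} of a frame is a set $J\subseteq H$ and a vector $t\in\R^H$ such that:
\begin{enumerate}[label=(S\arabic*)]
\item $\sum_it_iv_i=0$, with $|t_i|=1$ for $i\notin J$ and $|t_i|\le1/2$ for $i\in J$;
\item $\frac{\delta}{16}L_H\preceq L_J\preceq\delta L_H$;
\item for both signs $\sigma$, the set $H_\sigma=\{i:t_i=\sigma\}$ has $L_{H_\sigma}\succeq(\frac12-\delta)L_H$.
\end{enumerate}
A \emph{child} of sign $\sigma$ is any frame $(\lambda_iv_i)_{i:\lambda_i>0}$ with $\lambda_i=2$ on $H_\sigma$, $\lambda_i=0$ on $H_{-\sigma}$, and $\lambda_i\in[0,2]$ on $J$.
\end{defn}

By (S3), every child has $\sum_i\lambda_i^2v_iv_i^\top\succeq(2-4\delta)L_H$. So if the frame has leverage at most $\eta$, then
\begin{equation}\label{eq:child}
\text{every child has leverage at most }\ \frac{2\eta}{1-2\eta^{1/4}} .
\end{equation}

\begin{lemma}\label{lem:split}
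Consider a frame of leverage at most $\eta\le\eta_*$. Let $H$ be partitioned into \emph{units} of size one or two, and the units into $K\le\eta^{-1/8}$ classes. Let $P$ be a union of units with $L_P\preceq\frac12L_H$. Then there is an $\eta$-split in which $J$ is a union of units, $J\cap P=\emptyset$, and the two members of every two-element unit outside $J$ have opposite signs.

The set $J$ is chosen first, and the signs outside $J$ are then chosen one class at a time. If all units are singletons, we can also ensure the following.
\begin{enumerate}[label=(\alph*)]
\item Given nonnegative vectors $c_j$ with $\|c_j\|_2\le\alpha$, each coordinate of $\sum_{j\in J}c_j$ exceeds that of $\delta\sum_{j\in H}c_j$ by at most $200\alpha$.
\item Suppose that just before a class is signed, each of its members $j\notin J$ is given a vector $\gamma_j$ with $\|\gamma_j\|_2\le\beta$. Then $\|\sum_jt_j\gamma_j\|_\infty\le300\beta$, where the sum is over these members.
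\end{enumerate}
\end{lemma}

\begin{proof}
After a linear change of coordinates on the span, $L_H=I$ and $\|v_i\|_2^2\le\eta$.

\emph{Choosing $J$.} Start with the units outside $P$. Apply Lemma~\ref{lem:sign} to the matrices $L_u$ of the current units $u$, together with the vectors $c_j/\alpha$ in case (a), and keep the units of sign $+1$. Do this $h$ times, where $\delta/4<2^{-h}\le\delta/2$, and let $J$ be what remains. Each step halves the previous error and adds at most $100\sqrt\eta$, so
\[
\|L_J-2^{-h}L_{H\setminus P}\|\le200\sqrt\eta\le\delta/16 .
\]
Since $\frac12I\preceq L_{H\setminus P}\preceq I$, this gives (S2). The same recursion gives (a).

\emph{Choosing the signs.} For a unit $u=\{i\}$ outside $J$, put $X_u=v_iv_i^\top$ and $v_u=v_i$. For $u=\{i,i'\}$, put $X_u=v_iv_i^\top-v_{i'}v_{i'}^\top$ and $v_u=v_i-v_{i'}$. Define $f_u=(v_j^\top L_J^{-1}v_u)_{j\in J}$. Then
\[
\sum_{j\in J}(f_u)_j\,v_j=v_u,\qquad \|f_u\|_2^2=v_u^\top L_J^{-1}v_u\le64\eta/\delta .
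\]
In each class, apply Lemma~\ref{lem:sign} to the matrices $X_u$, the vectors $f_u$, and the vectors $\gamma_j$ if given. This produces signs $t_u$ satisfying (b). Set $t_i=t_u$, and $t_{i'}=-t_u$ if $u$ has a second member. On $J$ set $t=-\sum_ut_uf_u$, summed over all units outside $J$.

Then $\sum_it_iv_i=0$, and for $j\in J$ we have $|t_j|\le2400K\sqrt{\eta/\delta}\le2400\eta^{1/8}\le1/2$. This is (S1). Finally, $\|L_{H_+}-L_{H_-}\|\le200K\sqrt\eta\le\delta$ and $L_{H_+}+L_{H_-}=I-L_J\succeq(1-\delta)I$, which gives (S3).
\end{proof}

\subsection{Removing the Patterns}

If a random half of the indices were kept, the density at weight $2\tau$ would be about the old density at weight $\tau$. The next lemma achieves this for every index and every child.

\begin{lemma}\label{lem:thin}
For each $z$ there are $C_z$ and $\bar\tau_z\in(0,1/2]$ with the following property. Let $\tau\le\bar\tau_z$, let a frame have leverage at most $\eta\le\min(\tau,\eta_*)$, and let $\B$ be a $z$-family on $H$ with $\dens(\B,\tau)\le1$. Then there is an $\eta$-split such that the index set of each child carries a $z$-family $\B'$ with
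\[
\dens(\B',2\tau)\le\dens(\B,\tau)+C_z\tau^{1/8},
\]
and every subset of that index set that avoids $\B'$ also avoids $\B$.
\end{lemma}

\begin{proof}
Give a pattern $B$ the \emph{mass} $\tau^{|B|-1}$. For $i\ne j$ let $c_{ij}$ be the total mass of the patterns containing both, and let $c_{ii}=0$.

\emph{Step 1: heavy pairs.} If $c_{ij}>\tau$, replace all patterns containing $i$ and $j$ by the single pattern $\{i,j\}$, which has mass $\tau$. The density does not increase, and a set avoiding the new family avoids the old one. The total mass decreases strictly, so this process ends. We may thus assume that $c_{ij}\le\tau$ for all $i,j$. Then
\begin{equation}\label{eq:codeg}
\sum_jc_{ij}\le z\qquad\text{and}\qquad\sum_jc_{ij}^2\le z\tau\qquad\text{for all }i .
\end{equation}

\emph{Step 2: classes.} Put each index independently and uniformly into one of $K=\lfloor\tau^{-1/8}\rfloor$ classes. Let $Y_i$ be the mass of the patterns $B\ni i$ for which two members of $B\setminus\{i\}$ share a class. Then $\E Y_i\le z^2/K$, and changing the class of $j$ changes $Y_i$ by at most $c_{ij}$. The bounded differences inequality~\cite{mcd} states that $\mathbb P[Y_i>\E Y_i+\xi]\le\exp(-2\xi^2/\sum_jc_{ij}^2)$. Hence
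\[
\mathbb P\big[Y_i>z^2/K+\tau^{1/4}\big]\le\exp(-2\tau^{-1/2}/z).
\]
Each index lies in at most $\tau^{-z}$ patterns, so each of these events shares variables with at most $(z\tau^{-z})^2$ others. For small $\bar\tau_z$ we have $e\cdot\exp(-2\tau^{-1/2}/z)\,((z\tau^{-z})^2+1)\le1$. By the symmetric local lemma~\cite{el}, we can fix classes with $Y_i\le z^2/K+\tau^{1/4}$ for all $i$.

\emph{Step 3: the split.} Apply Lemma~\ref{lem:split} with singleton units, these classes, $P=\emptyset$, and the vectors $c_j=(c_{ij})_{i\in H}$. Call a pattern $B\ni i$ \emph{regular for $i$} if $B\setminus\{i\}$ misses $J$ and its members lie in distinct classes. By (a) and~\eqref{eq:codeg}, the other patterns through $i$ have mass at most
\begin{equation}\label{eq:irr}
Y_i+\sum_{j\in J}c_{ij}\le z^2/K+\tau^{1/4}+z\tau^{1/4}+200\sqrt{z\tau}=O_z(\tau^{1/8}).
\end{equation}
For a sign $\sigma$ and $0\le h\le K$, define
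\[
\Phi_{i,\sigma}(h)=\sum_{B\text{ regular for }i}\tau^{|B|-1}\prod_{\substack{j\in B\setminus\{i\}\\ \text{class of }j\text{ at most }h}}(1+\sigma t_j).
\]
In each term, $B\setminus\{i\}$ has at most one member in class $h$. Therefore $\Phi(h)-\Phi(h-1)=\sum_jt_j\gamma_j$, summed over the members of class $h$ outside $J$, where the vectors $\gamma_j$ are determined by the earlier choices. The $(i,\sigma)$ coordinate of $\gamma_j$ is at most $2^zc_{ij}$ in absolute value, so $\|\gamma_j\|_2\le2^z\sqrt{2z\tau}$. Using these vectors in (b) gives
\begin{equation}\label{eq:reg}
\Phi_{i,\sigma}(K)\le\dens(\B,\tau)+300K2^z\sqrt{2z\tau}=\dens(\B,\tau)+O_z(\tau^{3/8}).
\end{equation}

For a child of sign $\sigma$, let $\B'$ consist of the patterns inside its index set. If $B\in\B'$ is regular for $i$, then $B\setminus\{i\}\subseteq H_\sigma$, and its term in $\Phi_{i,\sigma}(K)$ equals $(2\tau)^{|B|-1}$. All terms are nonnegative. So $\sum_{B\in\B':\,i\in B}(2\tau)^{|B|-1}$ is at most the bound in~\eqref{eq:reg} plus $2^z$ times the bound in~\eqref{eq:irr}.
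\end{proof}

Repeating Lemma~\ref{lem:thin} leaves each index in a bounded number of patterns. Two-element units then remove those that remain.

\begin{lemma}\label{lem:game}
For each $z$ there is $\eps'_z>0$ with the following property. Let a frame have leverage at most $\eta$, and let $\B$ be a $z$-family with $\dens(\B,\eta)\le\eps'_z$. There are an integer $N\ge0$, numbers $\eta_j\in[2^j\eta,\eta_*]$ for $0\le j<N$, and a rule that chooses an $\eta_j$-split of the current frame in round $j$, such that the following holds. Whichever child is taken in each round, the index set after $N$ rounds avoids $\B$.
\end{lemma}

\begin{proof}
Choose $\tau_*\le\bar\tau_z$ with $C_z\sum_{j\ge0}(2^{-j}\tau_*)^{1/8}\le1/2$, and put
\[
D=\lceil\tau_*^{1-z}\rceil,\qquad\Lambda=2^{4D+1}/\eta_*,\qquad\eps_z'=(\tau_*/\Lambda)^{z-1}.
\]
If $\B$ is empty, take $N=0$. Otherwise the hypothesis forces $\eta\le\tau_*/\Lambda$. Let $\tau_j=2^j\Lambda\eta$, let $N_1$ be the first $j$ with $\tau_j>\tau_*$, and let $N=N_1+4D$. Since $\tau_{N_1}\le2\tau_*\le1$, we have $2^{N+1}\eta\le\eta_*$.

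Set $\eta_0=\eta$ and $\eta_{j+1}=2\eta_j/(1-2\eta_j^{1/4})$. These numbers at least double at each step, so if $\eta_j\le\eta_*$ then $\prod_{i\le j}(1-2\eta_i^{1/4})\ge1-14\eta_*^{1/4}\ge1/2$. By induction, $2^j\eta\le\eta_j\le2^{j+1}\eta\le\min(\tau_j,\eta_*)$ for all $j\le N$. By~\eqref{eq:child}, the frame in round $j$ has leverage at most $\eta_j$.

In rounds $j<N_1$ use Lemma~\ref{lem:thin} with $\tau=\tau_j$, and replace the family by $\B'$. Initially $\dens(\B,\tau_0)\le\Lambda^{z-1}\eps_z'\le1/2$, and the increments total at most $1/2$. So the lemma applies in each of these rounds, and the last family has density at most $1$ at weight $\tau_{N_1}>\tau_*$. Each index now lies in at most $D$ patterns.

Choose two members of each remaining pattern. These pairs form a graph of maximum degree at most $D$, which is a union of $2D$ matchings. We destroy the pairs of one matching in two rounds, each using Lemma~\ref{lem:split} with one class. In both rounds the units are the pairs of the matching that are still present, together with singletons.

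In the first round take $P=\emptyset$. A pair outside $J$ gets opposite signs and loses a member. In the second round let $P$ be the union of the surviving pairs. It lies in the previous $J$. Writing $L$ for the matrix $L_H$ of the previous frame, the new frame has $L_P\preceq4\delta L$ and $L_H\succeq(2-4\delta)L$, so $L_P\preceq\frac12L_H$ as required. Now every surviving pair gets opposite signs. After $4D$ such rounds no chosen pair remains, and hence no pattern remains.
\end{proof}

\subsection{Constructing the Lottery}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $\eps_z\le4^{1-z}\eps_z'$. Discard the coordinates outside the support of $x$ and the patterns that meet them. Let $\theta=\min_iw_i$ and $n_i=\lceil w_i/\theta\rceil$, so that $w_i\le\theta n_i\le2w_i$. Cut coordinate $i$ into $n_i$ pieces, each with value $x_i/n_i$ and vector $x_ia_i/n_i$. By~\eqref{eq:adm},
\[
\frac{x_i^2}{n_i^2}(a_i\cdot\pi)^2\le\theta^2\sum_j\frac{x_j^2}{w_j}(a_j\cdot\pi)^2\le2\theta\sum_jn_j\cdot\frac{x_j^2}{n_j^2}(a_j\cdot\pi)^2 ,
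\]
so the pieces form a frame of leverage at most $\eta=2\theta$. Replace each pattern by all sets consisting of one piece of each of its members. Since $\eta n_j\le4w_j$, the new family has density at most $4^{z-1}\eps_z\le\eps_z'$ at weight $\eta$.

Follow the rule of Lemma~\ref{lem:game}. In each round toss a fair coin $\sigma\in\{-1,1\}$, and multiply the value and the vector of each piece $i$ by $1+\sigma t_i$. This produces a child. By (S1) it preserves the sum of the vectors, and it preserves each value in expectation. At the end let $x_i'$ be the total value of the pieces of coordinate $i$. Then $x'\ge0$, $Ax'=b$ and $\E x'=x$, and the support of $x'$ avoids $\B$. Each possible $x'$ is a convex combination of vertices, and by nonnegativity their supports lie in that of $x'$.
\end{proof}

\section{Consequences and Limits}

\subsection{Assignments with Little Spare Capacity}\label{sec:spare}

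The chairs do not control the resistance directly, but they can bound it by reserving a fraction of one review per reviewer.

\begin{cor}\label{cor:spare}
Suppose that all entries of $F$ are at most $1/2$, and that $s_r\ge\max_pF_{rp}$ for every reviewer $r$. Then $\rho(F)\le128$. Consequently, $F$ can be implemented while avoiding any $z$-family with $\dens(\B,F)\le129^{1-z}\eps_z$.
\end{cor}

This follows from Theorem~\ref{thm:assign} and the next lemma, since $F_{rp}/2\le F_{rp}(1-F_{rp})\le s_r$.

\begin{lemma}\label{lem:res}
Consider a network whose edges join reviewers to papers or to a ground vertex $\circ$. Suppose that each reviewer and each paper has total conductance at least $1/2$, and that $c_{rp}\le c_{r\circ}$ for all $r,p$. Then all effective resistances are at most $128$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to show that $\phi$ has energy at least $1/64$ whenever $\phi(\circ)=0$ and $\phi(v)=1$ for some $v$. Let $U$ be the set of reviewers with $\phi\ge1/2$. If the conductance from $U$ to the ground is at least $1/4$, the energy is at least $1/16$. Otherwise every paper has conductance less than $1/4$ to $U$, and so at least $1/4$ to the other reviewers. If some paper has $\phi\ge3/4$, its edges then contribute at least $1/64$. If none does, $v$ is a reviewer all of whose neighbors have $\phi<3/4$, and its edges contribute at least $1/32$.
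\end{proof}

Fix the parameters $z,g,k,\Delta$ of Section~\ref{sec:problem}, and let all caps be at most a sufficiently small $q$. Then every fractional assignment $F\le Q$ with reviewer loads at most $k-q$ can be implemented while avoiding all three families listed there. The reserve costs little if similarities are nonnegative and the linear program remains feasible with reviewer load $k-1$. In that case, mix an optimal solution (with weight $1-q$) and a solution of load at most $k-1$ (with weight $q$). The mixture has spare capacity at least $q$. So the Pattern-Constrained Problem attains at least a $1-q$ fraction of the Pairwise-Constrained optimum.

\subsection{Decomposition into Disjoint Assignments}\label{sec:decomp}

When all positive probabilities equal $1/d$, one may ask for a uniform lottery over $d$ disjoint assignments. We state the result for graphs, with unit conductances.

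\begin{thm}\label{thm:decomp}
Let $G$ be a bipartite multigraph in which each vertex $v$ has degree $d\,b_v$, for integers $d\ge1$ and $b_v$. Suppose that every edge has resistance at most $\eta$, where $\eta\ge1/d$, and that $\B$ is a $z$-family of edge sets with $\dens(\B,\eta)\le\eps_z$. Then $G$ decomposes into $d$ subgraphs, each of which has degrees $b_v$ and avoids $\B$.
\end{thm}

\begin{cor}\label{cor:color}
Let $G$ be a simple bipartite graph of maximum degree $\Delta\ge1$, and let $\B$ be a $z$-family of edge sets with $\dens(\B,1/\Delta)\le128^{1-z}\eps_z$.
\begin{enumerate}[label=(\roman*)]
\item $G$ decomposes into $\Delta+1$ matchings that avoid $\B$.
\item If $G$ is vertex-transitive, it decomposes into $\Delta$ perfect matchings that avoid $\B$.
\end{enumerate}
\end{cor}

The proofs are in Appendix~\ref{app:decomp}. Suppose that the edges are colored and no color is used more than $\eps_2\Delta/128$ times. Forbidding all pairs of equally colored edges, part (ii) gives a decomposition into rainbow perfect matchings. This covers hypercubes, and it covers $K_{n,n}$ without the restriction in~\cite{ast} that $n$ be a power of two.

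\subsection{Necessity of the Hypotheses}\label{sec:limits}

\begin{prop}\label{prop:limits}
Let $k=\ell=1$.
\begin{enumerate}[label=(\roman*)]
\item For every $\Delta\ge2$ there are a fractional assignment with entries in $\{0,1/\Delta\}$ and a single pattern of size two that no implementation avoids. Here $\dens(\B,(1+\rho(F))F)\le3$. The same example shows that $\Delta+1$ cannot be lowered in Corollary~\ref{cor:color}(i).
\item There are fractional assignments whose networks have conductance at least $1/8$ across every cut, and $2$-families with $\dens(\B,F)$ arbitrarily small, such that no implementation avoids $\B$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take two copies of $K_{\Delta,\Delta}$. Delete an edge $(r,p)$ from the first and an edge $(r',p')$ from the second, and add $e=(r,p')$ and $f=(r',p)$. Put $F=1/\Delta$ on the edges. Each copy has equally many reviewers and papers, so a perfect matching contains $e$ if and only if it contains $f$. Thus $\{e,f\}$ cannot be avoided in an implementation of $F$ or in a decomposition into $\Delta$ matchings. Each edge has conductance at least $1/(2\Delta)$, so $\rho(F)\le2\Delta$.

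(ii) Let $h\ge2$, $n=2^h$ and $q=1/(3h)$, and index both reviewers and papers by $0,\dots,n$. Put $F_{ij}=q$ for each dyadic interval $[i,j]\subsetneq[0,n]$ of length at least $1$. Put $F_{i,i-1}=(h-1)q$ for $i\ge1$, and $F_{n0}=q$. So far row $i$ and column $i$ have the same sum, which lies in $[1/3,2/3]$. Fill the diagonal to make $F$ doubly stochastic. The entries $(i,i)$ and $(i,i-1)$ form a spanning path of the network, and each has conductance at least $5/36$.

Forbid each pair of entries that correspond to the two halves of a dyadic interval, including the two halves of $[0,n]$. The density is $q$. Consider a permutation in the support of $F$ that sends $n$ to $0$. Its cycle returns from $0$ to $n$, so the intervals it uses cover $[0,n]$. The maximal ones partition $[0,n]$, and a shortest interval in this partition appears together with its other half. Hence no such permutation avoids $\B$, although $F_{n0}>0$.
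\end{proof}

\section{Discussion}

For sparse families of bounded-size patterns, and under a bound on resistance, the linear program of~\cite{jecmen} already gives the right probabilities. The patterns can be excluded through the choice of lottery alone. Any objective that depends only on the marginals is unaffected, including the stochastic fairness objective of~\cite{jecmen}.

Three limitations remain. First, our proof of Lemma~\ref{lem:sign} is not algorithmic. We show that the lottery exists, but not how to sample from it in polynomial time. Second, $\eps_z$ is extremely small, so the results give no guarantee at caps such as $q=1/2$, the main setting in the experiments of~\cite{jecmen}. Determining the best $\eps_2$ is a natural problem. Third, we bound the size of the patterns. It would be interesting to know whether a condition $\dens(\B,Cw)\le1$, with an absolute constant $C$, suffices for patterns of all sizes at least two.

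\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

We first show that a symmetric convex set contains a sign vector in its closure if it carries an even density that changes little under coordinate shifts. This is the principle of~\cite{gfl}, with the argument of~\cite{kl}. We then construct such a density by the method of~\cite{as}. Notation in this appendix is local, and $e_i$ denotes a standard basis vector.

\subsection{From a Density to Signs}

\begin{lemma}\label{lem:shift}
Let $Z$ be a finite set and $f$ a probability density on $\R^m\times Z$ whose $\R^m$ component has mean $\bar y$. Let $0\le h\le m$, and suppose that $\|f-f(\cdot+6e_i)\|_1\le2/3$ for all $i\le h$. Then there are signs $t_1,\dots,t_h$ and a probability measure concentrated on $\{f>0\}$ that has the same marginal on $Z$ as $f$ and has mean $\bar y+\sum_{i\le h}t_ie_i$.
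\end{lemma}

\begin{proof}
We induct on $h$, for all $Z$ at once. For $h=0$ take $f$ itself. For $h\ge1$ let $f_\pm=f(\cdot\pm3e_h)$, and define a density $g$ on $\R^m\times Z\times\{0,1\}$ by
\[
g(\cdot,0)=\tfrac12\max(f_+,f_-),\qquad g(\cdot,1)=\tfrac12\min(f_+,f_-).
\]
It has the same mean and the same marginal on $Z$ as $f$. The layer with last coordinate $1$ has mass $\frac12(1-\frac12\|f_+-f_-\|_1)\ge\frac13$. Sorting two numbers is a contraction in $\ell_1$, so $g$ satisfies the shift hypothesis for $i<h$. Apply the induction hypothesis to $g$, with finite set $Z\times\{0,1\}$.

Each point of the resulting measure can be moved by $3e_h$ or $-3e_h$ to a point where $f>0$. On layer $1$, which still has mass at least $1/3$, both moves are available. By varying their proportions, we can make the mean displacement $\xi e_h$ for any $\xi$ in some closed subinterval of $[-3,3]$ of length at least $2$. Such an interval contains $1$ or $-1$. Choose that value as $t_h$ and forget the last coordinate.
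\end{proof}

\subsection{Constructing the Density}

Divide each $X_i$ by $200\sqrt\eta$, rescaling $v_i,v_i'$ accordingly, and divide each $c_i$ by $200$. Since $X_i^2\preceq2(v_iv_i^\top)^2+2(v_i'v_i'^\top)^2$, we now have
\begin{equation}\label{eq:scaled}
\Big\|\sum_iX_i^2\Big\|\le\frac2{200^2},\qquad\|v_i\|_2^2,\ \|v_i'\|_2^2\le\frac1{200},\qquad\|c_i\|_2\le\frac1{200}.
\end{equation}
For $y\in\R^m$ let $X(y)=\sum_iy_iX_i$ and $u(y)=\sum_iy_ic_i$. We need a sign vector in the closure of the convex set $\Omega=\{y:\|X(y)\|<1,\ \|u(y)\|_\infty<1\}$. On $\Omega$ define
\[
V(y)=\frac{\|y\|_2^2}{512}-4\log\det(I+X(y))-4\log\det(I-X(y))-4\sum_a\log(1-u_a(y)^2).
\]
Each term is convex and $V$ is even. Let $\mu$ be the probability density proportional to $e^{-V}$ on $\Omega$ and zero elsewhere, and let $\E$ denote expectation under $\mu$. On $\Omega$, the density is a Gaussian times the fourth power of a polynomial that vanishes on $\partial\Omega$. So $\mu$ is $C^2$ on $\R^m$, and all the expectations below are finite. Write $G=(I+X(y))^{-1}$. Subscripts on $V$ and $f$ will denote partial derivatives.

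The next lemma is a Poincar\'e inequality with a matrix weight. See~\cite{ce} for the general theory.

\begin{lemma}\label{lem:poincare}
Every affine vector-valued function $f$ satisfies
\[
\min_{\bar f}\ \E\big[(f-\bar f)^\top G(f-\bar f)\big]\le256\sum_i\E\big[f_i^\top Gf_i\big],
\]
where the minimum is over constant vectors.
\end{lemma}

\begin{proof}
It suffices to prove the inequality for all smooth $f$ with the integrals restricted to $\Omega_T=\{V<T\}$, and then let $T\to\infty$. For $T>0$, this is a bounded convex domain with smooth boundary, and $W=e^{-V}G$ is smooth and positive definite on its closure.

Let $\lambda$ be the minimum of $\sum_i\int f_i^\top Wf_i$ subject to $\int f^\top Wf=1$ and $\int Wf=0$. We must show that $\lambda\ge1/256$. By Rellich's theorem and elliptic regularity, there is a nonconstant minimizer $f$ that is smooth up to the boundary. It satisfies $\sum_i\partial_i(Wf_i)=-\lambda Wf$, and its derivative along the outer normal $\nu$ vanishes. Equivalently,
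\[
\sum_i(f_{ii}-\Gamma_if_i)=-\lambda f,\qquad\text{where }\ \Gamma_i=-W^{-1}\partial_iW=V_iI+X_iG .
\]
Differentiate in $y_j$, multiply by $f_j^\top W$, sum over $j$ and integrate by parts:
\[
\lambda\sum_j\int f_j^\top Wf_j=\sum_{i,j}\int f_{ij}^\top Wf_{ij}-\int_{\partial\Omega_T}\sum_jf_j^\top W\partial_\nu f_j+\sum_{i,j}\int f_j^\top W(\partial_j\Gamma_i)f_i .
\]
The first term on the right is nonnegative. For the second, the gradients of the components $f^a$ are tangent to the boundary. Differentiating $\nu\cdot\nabla f^a=0$ along $\nabla f^b$ shows that the boundary integrand equals $-\sum_{a,b}W_{ab}\,\mathrm{II}(\nabla f^a,\nabla f^b)$, where $\mathrm{II}$ is the second fundamental form. By convexity this is nonpositive, so the second term is also nonnegative.

For the third term, $\partial_j\Gamma_i=V_{ij}I-X_iGX_jG$. Put $h_i=G^{1/2}f_i$ and $Y_i=G^{1/2}X_iG^{1/2}$. The integrand is $e^{-V}$ times
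\begin{equation}\label{eq:curv}
\sum_{i,j}V_{ij}\,h_i\cdot h_j-\sum_{i,j}h_j^\top Y_iY_jh_i .
\end{equation}
Let $\Theta_{abc}=\sum_i(Y_i)_{ab}(h_i)_c$. The Hessian of $V$ dominates $I/256+4(\tr Y_iY_j)_{ij}$, so the first sum is at least $\frac1{256}\sum_i\|h_i\|_2^2+4\sum\Theta_{abc}^2$. The second sum equals $\sum\Theta_{abc}\Theta_{acb}$, which is at most $\sum\Theta_{abc}^2$. Thus~\eqref{eq:curv} is at least $\frac1{256}\sum_if_i^\top Gf_i$, and $\lambda\ge1/256$.
\end{proof}

\paragraph{The mean of $G$.} Let $\bar G=\E G$, and apply Lemma~\ref{lem:poincare} to $f=(I+X(y))\zeta$ for a fixed vector $\zeta$. Since $\E X(y)=0$, this gives
\[
\zeta^\top(I-\bar G^{-1})\zeta\le256\sum_i\zeta^\top X_i\bar GX_i\zeta .
\]
Taking $\zeta$ to be a top eigenvector of $\bar G$ and using~\eqref{eq:scaled}, we obtain $1-1/\|\bar G\|\le512\|\bar G\|/200^2$. Therefore $\|\bar G\|\ne2$. The same holds when all $X_i$ are multiplied by any $\theta\in[0,1]$, with $V$ and $\mu$ changed accordingly. The matrix $\bar G$ is continuous in $\theta$, because $e^{-V}$ and $e^{-V}G$, extended by zero, are continuous in $(\theta,y)$ and bounded in norm by $2e^{-\|y\|_2^2/512}$. At $\theta=0$ we have $\bar G=I$. Hence $\|\bar G\|<2$ at $\theta=1$.

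\paragraph{Second moments.} The Brascamp--Lieb inequality~\cite{bl} states that $\operatorname{Var}_\mu g\le\E[\nabla g^\top(\nabla^2V)^{-1}\nabla g]$ for smooth square-integrable $g$. Take $g=v^\top Gv$ for a fixed $v$. For every direction $\xi$,
\[
(\xi\cdot\nabla g)^2=(v^\top GX(\xi)Gv)^2\le g^2\tr\big[(GX(\xi))^2\big]\le\tfrac14g^2\,\xi^\top\nabla^2V\xi .
\]
So $\operatorname{Var}g\le\frac14\E g^2$, and $\E g^2\le\frac43(\E g)^2\le\frac{16}3\|v\|_2^4$. It follows that
\begin{equation}\label{eq:mat}
\E\tr\big[(GX_i)^2\big]\le\E\big(v_i^\top Gv_i+v_i'^\top Gv_i'\big)^2\le\frac{64}{3\cdot200^2}.
\end{equation}
By symmetry the same bound holds with $(I-X(y))^{-1}$ in place of $G$.

If $u_a$ is not identically zero, its density on $(-1,1)$ is $(1-u^2)^4$ times a marginal of an even log-concave function. Marginals of log-concave functions are log-concave~\cite{bl}, so this last factor is nonincreasing in $|u|$. Removing it can only increase the mean of an increasing function of $|u|$. Hence, in all cases,
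\begin{equation}\label{eq:slab}
\E(1-u_a^2)^{-2}\le\frac{\int_{-1}^1(1-u^2)^2\,du}{\int_{-1}^1(1-u^2)^4\,du}=\frac{21}{16}.
\end{equation}

\paragraph{Conclusion.} The second derivative of $-\log(1-u^2)$ is at most $4(1-u^2)^{-2}$. By~\eqref{eq:scaled}, \eqref{eq:mat} and~\eqref{eq:slab},
\[
\E V_{ii}\le\frac1{256}+8\cdot\frac{64}{3\cdot200^2}+\frac{21}{200^2}<\frac1{81}.
\]
Since $\int\partial_i^2\mu=0$, we have $\E V_i^2=\E V_{ii}$. Thus $\|\mu-\mu(\cdot+6e_i)\|_1\le6\,\E|V_i|\le2/3$ for every $i$. The mean of $\mu$ is zero. Lemma~\ref{lem:shift}, with $Z$ a single point and $h=m$, gives a probability measure on $\Omega$ whose mean is a sign vector. By convexity this vector lies in the closure of $\Omega$, which proves Lemma~\ref{lem:sign}. \qed

\section{Proofs of Theorem~\ref{thm:decomp} and Corollary~\ref{cor:color}}\label{app:decomp}

We use three standard facts~\cite{schrijver}. First, vertex demands of total zero can be routed in an undirected network if and only if no vertex set has demand exceeding the capacity of its cut. Second, a $[0,1]$-valued function on the edges of a bipartite multigraph with integer degrees can be rounded to a $\{0,1\}$-valued function with the same degrees, without changing its integer entries. Third, a bipartite multigraph with degrees $d'b_v$ decomposes into $d'$ subgraphs with degrees $b_v$.

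\paragraph{Proof of Theorem~\ref{thm:decomp}.} Orient all edges from one side to the other, and let $v_e$ be the signed incidence vector of $e$. Then $L_H$ is the Laplacian, so this frame has leverage at most $\eta$. We follow the rule of Lemma~\ref{lem:game} along both branches of each split. We maintain that each frame in round $j$ consists of the vectors $2^jv_e$ of a subgraph $H$ with degrees $d'b_v$, for an integer $d'\ge\lfloor d/2^j\rfloor$. The common factor $2^j$ plays no role. For $j<N$ we have $\eta_j\ge2^j/d$, and hence $d'\ge\lfloor1/\eta_j\rfloor\ge1/(2\eta_j)$.

Let $(J,t)$ be the split, with $\delta=\eta_j^{1/4}$. By (S1), $t$ sums to zero over the edges at each vertex. Put $\theta=0$ if $d'$ is even and $\theta=1/d'$ if $d'$ is odd, so that $\theta\le2\eta_j\le\delta/32$. Applying (S2) to indicator vectors shows that $J$ contains at least a $\delta/16$ fraction of every cut of $H$. By the first fact, there is a vector $t'$ supported on $J$ with $|t'_e|\le1/2$ and $\sum_et'_ev_e=\theta\sum_{e\in H}v_e$.

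The function $(1+t+t')/2$ takes values in $[0,1]$, is integral outside $J$, and has degrees $\lceil d'/2\rceil b_v$. Round it by the second fact. The resulting subgraph contains $H_+$ and misses $H_-$. Its complement in $H$ contains $H_-$, misses $H_+$, and has degrees $\lfloor d'/2\rfloor b_v$. With their vectors doubled, both are children, so the rule continues on each of them.

After $N$ rounds, $G$ is partitioned into subgraphs that avoid $\B$, each with degrees $d'b_v$ for its own $d'$. The values $d'$ sum to $d$, and the third fact completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:color}.} (i) Let $d=\Delta+1$. Add isolated vertices so that both sides have $n$ vertices, and call the two sides reviewers and papers. Add a vertex $r_*$ on the reviewer side and a vertex $\circ$ on the paper side. Join each original reviewer $r$ to $\circ$ by $d-\deg r\ge1$ parallel edges, and each original paper $p$ to $r_*$ by $d-\deg p$ parallel edges. Join $r_*$ to $\circ$ by $|E(G)|+d$ parallel edges. The original vertices now have degree $d$, and the two new ones have degree $(n+1)d$.

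Give each edge conductance $1/d$ and regard $\circ$ as the ground. Since $G$ is simple, $c_{rp}\le1/d\le c_{r\circ}$ for the original reviewers, and $c_{r_*p}\le1\le c_{r_*\circ}$. Lemma~\ref{lem:res} applies, so with unit conductances all resistances are at most $128/d$. Apply Theorem~\ref{thm:decomp} with $\eta=128/d$ and delete the added edges.

(ii) Let $G$ have $n$ vertices. For an edge $uv$, the function equal to $1$ at $u$, $-1$ at $v$ and $0$ elsewhere has energy $2(\Delta+1)$. So every edge has resistance at least $2/(\Delta+1)$. By Foster's theorem~\cite{lp}, the edge resistances sum to $n$ minus the number of components. Their total excess over $2/(\Delta+1)$ is therefore at most $n-n\Delta/(\Delta+1)=n/(\Delta+1)$. The orbit of an edge under automorphisms covers all vertices, so it has at least $n/2$ edges, all with the same resistance. Hence every edge has resistance at most $4/(\Delta+1)$. Apply Theorem~\ref{thm:decomp} with $d=\Delta$ and $\eta=4/\Delta$. \qed

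\end{document}
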